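# The Continuum Limit of Physics-Informed Posteriors: Renormalizing Gaussian and Q-Exponential Collocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed Bayesian methods learn a coefficient of a partial differential equation (PDE) by placing independent priors on the coefficient and the solution, and conditioning on the equation at $N$ collocation points. We determine the behavior of this posterior as $N\to\infty$ for Darcy flow in dimension $d$, with a Matérn Gaussian or $q$-exponential prior on the solution. For $d\ge2$ it becomes singular with respect to the posterior based on an exact solver, even after the equation is divided by its leading coefficient. A nondegenerate limit is restored by adding a polynomial in the coefficient to the log-posterior, and the least degree that suffices is exactly $2\lfloor d/2\rfloor$. The limit is explicit, is independent of the collocation points and the nugget, and depends on $q$ only through the kernel amplitude. In the plane the divergence is universal: exact collocation on well-spread points imposes the hidden penalty $\frac{\log N}{16\pi}\int|\nabla a|^2$ on the log-permeability $a$, whatever the Matérn parameters. The renormalized posterior satisfies a Bernstein–von Mises theorem with no upper restriction on $N$.

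**Keywords:** Probabilistic PDE Solvers, Bayesian Inverse Problems, Discretization Invariance, Regularized Determinants, Uncertainty Quantification

## 1 Introduction

A numerical method for a Bayesian inverse problem should stabilize when its discretization is refined. This is not automatic. Lassas and Siltanen [12] showed that the total variation prior loses its character under refinement. Their observation motivated Besov priors and, later, the $q$-exponential process (Q-EP) [13].

Physics-informed methods introduce a second discretization. They model the solution $u$ and the coefficient $a$ as independent random functions, linked only by the PDE at finitely many collocation points. Chen et al. [4] use Gaussian process (GP) priors and compute the posterior mode. Bayesian physics-informed neural networks [20] sample the posterior. Yu and Lan [21] use Q-EP priors and variational inference to obtain uncertainty quantification (UQ) for the permeability in Darcy flow. They study their forward solver as the number of collocation points grows, and expect a similar theory for the joint model of $(u,a)$.

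In this paper, we show that the joint model is not discretization-invariant in any dimension $d\ge2$, and we find the least degree of a polynomial correction that makes it so. Integrating out $u$ produces the determinant of a kernel matrix that depends on $a$. The joint mode does not involve this determinant, but the posterior does. We prove that its divergent part is a polynomial in $\nabla a$ and that the rest converges to a regularized Fredholm determinant.

**Connection to the literature.** The presence of a determinant at a fixed discretization is known. Xu et al. [19] and Cottom and Olsson [8] derive finite-dimensional corrections, and [8] warns that they may require renormalization under mesh refinement. Obermayr and Peharz [15] analyze the resulting bias for dynamical systems, including its dependence on the scaling of the residual, and leave the extension to spatial domains open. The determinant can be avoided by running a normalized probabilistic solver for each value of $a$ [6], at the price of a new matrix factorization each time. Existing limit theorems concern vanishing noise at fixed $N$ [5], forward problems [9], finitely many coefficients with a growing network [18], or an exact solver [10]. To our knowledge, the limit $N\to\infty$ of the joint posterior has not been determined before.

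Several of our tools come from other fields. Renormalization by regularized determinants is classical in constructive field theory [16, 17]. Our planar formula is a scattered-data counterpart, with bounded remainder, of Connes' trace theorem [7]. The large-sample argument uses the change of measure of [3] and an energy estimate of the type in [2]. Our contributions are:

1. We construct the continuum limit in every dimension and prove that the degree $2\lfloor d/2\rfloor$ of its counterterm cannot be lowered.
2. We compute the planar divergence, with a constant that does not depend on the kernel or on the arrangement of the points.
3. We show that the renormalized posterior gives calibrated UQ however large $N$ is, and find the sharp condition under which the counterterm can be omitted.

Section 2 specifies the equation and the priors. Section 3 derives the posterior and defines the counterterm. Section 4 states the main theorems, Section 5 works out examples, and Section 6 discusses limitations. Calculations and proofs are in the appendices.

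## 2 Bayesian Modeling of Solution and Coefficient

### 2.1 Darcy Flow

Let $\Omega\subset\mathbb R^d$ be a smooth bounded connected domain of unit volume, and let $f$ be smooth and positive on $\bar\Omega$. Denote by $u_a$ the solution of

$$L_au:=-\operatorname{div}(e^a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{1}$$

Fix a compact set $\Omega_0\subset\Omega$ with nonempty interior. The coefficient space $\mathbb X$ is the closure in $C^s(\bar\Omega)$ of the smooth functions whose gradient is supported in $\Omega_0$. Here $s$ is a sufficiently large integer, depending only on $d$ and on the kernel smoothness $\nu$ below. The prior $\Pi$ of $a$ is a Borel probability measure on $\mathbb X$.

The observations are $y_j=u(z_j)+\varepsilon_j$, $j\le n$, with $z_j\in\Omega$ and independent standard normal errors. Writing $\mathcal N$ for a normal density, the posterior based on an exact solver is

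$$\Pi^{\rm ex}(da)\propto\mathcal N(\mathbf y;u_a(\mathbf z),I)\,\Pi(da).$$

### 2.2 Gaussian and Q-Exponential Priors

Take a Matérn field on $\mathbb R^d$ with smoothness $\nu>2$ and arbitrary variance and length scales. Its covariance operator $\mathcal C$ is the Fourier multiplier $1/\lambda(\xi)$, where

$$\lambda(\xi)=c\,(1+\xi^\top\Sigma\xi)^{\gamma+2},\qquad\gamma=\nu+\tfrac d2-2>\tfrac d2,$$

and $\Sigma$ is positive definite. Let $g$ be this field conditioned to vanish on $\partial\Omega$. Let $\|\cdot\|_{\mathcal C}$ be the norm of the reproducing kernel Hilbert space (RKHS) of $g|_\Omega$.

A standard scaled $q$-exponential vector in $\mathbb R^D$ is rotation invariant and has length $D^{1/2-1/q}(\chi^2_D)^{1/q}$ [13, 21]. We use its representation as a Gaussian scale mixture.

**Definition 1.** Let $q\in[1,2]$, and let $D=D_N$ satisfy $N/D\to\theta<q/2$. Let $\omega_N$ be the law of a variable $\tau>0$ whose product with an independent $N(0,I_D)$ vector is standard scaled $q$-exponential. The prior of the solution is $u=\tau g$, with $\tau\sim\omega_N$, $g$ and $a$ independent.

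Thus any $D$ nondegenerate values or derivatives of $u$ are jointly $q$-exponential, and $q=2$ gives the GP. Carrying $1+2d$ values and derivatives per collocation point, as in [21], gives $\theta=1/(1+2d)$.

**Proposition 2.1.** *The law $\omega_N$ exists. For large $N$, the law $\tilde\omega_N(d\tau)\propto\tau^{-N}\omega_N(d\tau)$ is well defined and satisfies $\int\tau^{-2}d\tilde\omega_N\le C$ and $\tilde\omega_N(\tau>x)\le Ce^{-cx}$. It converges weakly to the point mass at $\tau_*$, where*

$$\tau_*^2=\frac{(1-2\theta/q)^{2/q}}{1-\theta}.$$

*Proof.* See Appendix A.1. □

## 3 Learning the Coefficient by Collocation

### 3.1 Joint Posterior

Choose distinct points $x_1,\dots,x_N\in\Omega$ and a nugget $\delta\ge0$, both allowed to change with $N$. We divide (1) by $e^a$ and condition on the observations and on

$$-\Delta u(x_i)-\nabla a(x_i)\cdot\nabla u(x_i)-e^{-a(x_i)}f(x_i)+\tau\sqrt\delta\,\zeta_i=0,\qquad i\le N,\tag{2}$$

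where the $\zeta_i$ are independent standard normals. Conditioning means Bayes' formula with the density of the residual vector at zero. Denote the resulting marginal posterior of $a$ by $\Pi_N$.

**Assumption 1.** For each ball $O\subset\Omega$, the number $N_O$ of collocation points in $O$ is eventually positive, and $\delta/N_O\to0$.

Let $K_a$ be $\delta I$ plus the covariance matrix of $\big((\Delta g+\nabla a\cdot\nabla g)(x_i)\big)_{i\le N}$.

**Proposition 3.1.** *We have*

$$\Pi_N(da)\propto e^{-V_N(a)}\mathcal L_N(a)\,\Pi(da),\qquad V_N(a)=\tfrac12\log\det(K_0^{-1}K_a),\tag{3}$$

*where $0<\mathcal L_N\le1$. Under Assumption 1, for fixed observations and every $a\in\mathbb X$,*

$$\mathcal L_N(a)\to\exp\big(-\|u_a\|_{\mathcal C}^2/2\tau_*^2\big)\,\mathcal N(\mathbf y;u_a(\mathbf z),I).$$

*Proof.* See Appendices A.2 and B. □

**Remark 1.** For $\delta=0$, using the undivided residual $L_au-f$ multiplies (3) by $\exp(-\sum_ia(x_i))$. This is the elementary dependence on residual scaling discussed in [8, 15, 19]. The form (2) removes it, and our results concern what remains.

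### 3.2 Counterterms

For a function $Q$ on $\mathbb X$, write $\Pi_N^Q(da)\propto e^{Q(a)}\Pi_N(da)$. This amounts to adding $Q(a)$ to the joint log-density of $(u,a)$.

**Definition 2.** With $k=\lfloor d/2\rfloor$, the *counterterm* is

$$T_N(a)=\sum_{j=1}^k\frac{(-1)^{j+1}}{2j}\operatorname{tr}\big[(K_0^{-1}K_a-I)^j\big],\tag{4}$$

and $\Pi_N^{T_N}$ is the *renormalized posterior*.

The counterterm is a polynomial of degree at most $2k$ in the vectors $\nabla a(x_i)$. Its coefficients do not involve $f$, the observations or $q$, and they require only the single inverse $K_0^{-1}$.

To describe the limit, let $G=(-\Delta)^{-1}$ with Dirichlet conditions, and let $H$ be the RKHS of $-\Delta g|_\Omega$. By elliptic regularity, $H$ is $H^\gamma(\Omega)$ with the equivalent norm $\|w\|=\|Gw\|_{\mathcal C}$. Define on $H$

$$J_a=-\nabla a\cdot\nabla G,\qquad A_a=I+J_a,\qquad B_a=A_aA_a^*-I=J_a+J_a^*+J_aJ_a^*.$$

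The operator $A_a=e^{-a}L_aG$ and its inverse are bounded, uniformly on bounded subsets of $\mathbb X$. Although $J_a$ gains only one derivative, its leading part cancels in $J_a+J_a^*$. This gives the following bound.

**Proposition 3.2.** *The singular values of $B_a$ satisfy $s_j(B_a)\le Cj^{-2/d}$, uniformly on bounded subsets of $\mathbb X$.*

*Proof.* See Appendix B. □

Put $\ell_p(x)=\log(1+x)-\sum_{j=1}^p(-1)^{j+1}x^j/j$. Since $2(k+1)>d$, the regularized determinant $\det_{k+1}(I+B_a)=\exp\operatorname{tr}\ell_k(B_a)$ is finite and positive.

## 4 Convergence Theorems

We first fix the observations and let $N\to\infty$. Total variation distance is normalized to lie in $[0,1]$.

**Theorem 4.1 (Continuum Limit).** *Let Assumption 1 hold.*

*(i) If $\Pi$ has bounded support, then $\Pi_N^{T_N}$ converges in total variation to*

$$\Pi_\infty(da)\propto\det\nolimits_{k+1}(I+B_a)^{-1/2}\exp\big(-\|u_a\|_{\mathcal C}^2/2\tau_*^2\big)\,\Pi^{\rm ex}(da).\tag{5}$$

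*(ii) Let $d\ge2$. Suppose that, for some smooth nonconstant $h\in\mathbb X$, the conditional laws of $\Pi$ on the lines $a+\mathbb Rh$ are absolutely continuous. Let $Q_N$ be any continuous polynomials on $\mathbb X$ of degree less than $2\lfloor d/2\rfloor$ for which $\Pi_N^{Q_N}$ is normalizable. Then, for every probability measure $\Pi'\ll\Pi$,*

$$\|\Pi_N^{Q_N}-\Pi'\|_{\rm TV}\to1.$$

*Proof.* See Appendix B. □

**Remark 2.** Part (ii) covers Gaussian and Besov series priors on $\mathbb X$, with or without truncation. Taking $Q_N=0$ and $\Pi'=\Pi^{\rm ex}$ shows that refinement drives the uncorrected posterior to maximal distance from the exact one. By Remark 1, the same holds for exact collocation of the undivided equation. For $d=1$ we have $T_N=0$, so dividing the equation suffices and the obstruction cannot be seen in one-dimensional tests.

**Remark 3.** The limit (5) is equivalent to $\Pi^{\rm ex}$ and does not depend on the collocation points or on the nugget. The Q-EP has the same limit as the GP with covariance $\tau_*^2\mathcal C$.

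Rates of divergence require well-spread points.

**Assumption 2.** The fill distance $\sup_{x\in\Omega}\min_i|x-x_i|$ is $O(N^{-1/d})$, and $\delta=o(N)$.

This implies Assumption 1. Define the resolution $r$, the effective number of constraints $m$, and the divergence scale $\kappa$ by

$$r=\max\{N^{-1/d},(\delta/N)^{1/(2\gamma)}\},\qquad m=r^{-d},\qquad\kappa=\sum_{j\le m}j^{-2/d}.$$

For exact collocation, $m=N$.

**Theorem 4.2 (Universal Planar Counterterm).** *Let $d=2$ and let Assumption 2 hold. Then, uniformly on bounded subsets of $\mathbb X$,*

$$V_N(a)=T_N^{\rm loc}(a)+O(1),\qquad T_N^{\rm loc}(a):=\frac{\log m}{16\pi}\int_\Omega|\nabla a|^2.\tag{6}$$

*If $\Pi$ has bounded support, the following hold for any fixed observations.*

*(i) If the support contains a constant function, then $\Pi_N(\int|\nabla a|^2>\epsilon)\to0$ for every $\epsilon>0$.*

*(ii) Every subsequence of $\Pi_N^{T_N^{\rm loc}}$ has a further subsequence that converges in total variation. Its limit is proportional to $e^Q\Pi_\infty$ for a continuous polynomial $Q$ of degree at most two.*

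*Proof.* See Appendix B. □

**Remark 4.** Collocation therefore adds a quadratic smoothing penalty of unbounded strength. It eventually flattens the permeability, however the prior of $a$ was designed to favor spatial contrast.

Finally, we let the number of observations grow. The $z_j$ are now independent and uniform on $\Omega$, independent of the errors, and the data are generated by $u^\dagger=u_{a^\dagger}$.

**Assumption 3.** $\Pi$ is the law of $\sum_{j\ge1}\alpha_je_j$. The $e_j\in\mathbb X$ are smooth, nonzero and $L^2$-orthogonal, with $\|e_j\|_{C^{s'}}\le Cj^{-4}$ for $s'=4(s+d+2)$. The $\alpha_j$ are i.i.d. with a positive Lipschitz density on $[-1,1]$. The truth is $a^\dagger=\sum\alpha_j^\dagger e_j$ with all $|\alpha_j^\dagger|<1$.

Let $\mathcal Ih=L_{a^\dagger}^{-1}\operatorname{div}(he^{a^\dagger}\nabla u^\dagger)$ be the derivative of $a\mapsto u_a$ at $a^\dagger$. For $h\ne0$ in the finite span of the $e_j$, put

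$$\phi=\mathcal Ih,\qquad\Psi(a)=\langle\mathcal Ia,\phi\rangle_{L^2},\qquad\hat\Psi=\Psi(a^\dagger)+\frac1n\sum_j\varepsilon_j\phi(z_j).$$

Some restriction on the functional is necessary, because general smooth averages of $a$ cannot be estimated at rate $\sqrt n$ [14]. We call a sequence of posteriors *calibrated at $(a^\dagger,h)$* if the posterior law of $\sqrt n(\Psi-\hat\Psi)$ converges weakly, in probability, to $N(0,\|\phi\|_{L^2}^2)$. Equal-tailed credible intervals for $\Psi$ then have asymptotically nominal coverage.

**Theorem 4.3 (Calibration).** *Let $n\to\infty$ under Assumptions 2 and 3, with $r^{\nu-2}n^2\log n\to0$.*

*(i) We have $\|\Pi_N^{T_N}-\Pi^{\rm ex}\|_{\rm TV}\to0$ in probability, and $\Pi_N^{T_N}$ is calibrated at every $(a^\dagger,h)$. For $d=2$ the same holds with $T_N^{\rm loc}$.*

*(ii) Let $d\ge2$ and $\kappa=o(n)$. The uncorrected posterior $\Pi_N$ is calibrated at every $(a^\dagger,h)$ if and only if $\kappa=o(\sqrt n)$. If $d=2$ and $(\log m)/\sqrt n\to c_0<\infty$, its law of $\sqrt n(\Psi-\hat\Psi)$ converges weakly, in probability, to*

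$$N\Big(-\frac{c_0}{8\pi}\int_\Omega\nabla a^\dagger\cdot\nabla h,\ \|\phi\|_{L^2}^2\Big).$$

*Proof.* See Appendix B. □

The condition on $r$ only requires the equation to be resolved finely enough. We have not optimized it.

## 5 Examples

### 5.1 Inverse Darcy Flow

The experiments of [21] use $d=2$ and $\nu=5/2$, so that $\gamma=3/2$. Consider the same kernel on a smooth domain. For exact collocation of the undivided equation, the total correction to the log-posterior is

$$\sum_{i=1}^Na(x_i)+\frac{\log N}{16\pi}\int_\Omega|\nabla a|^2.$$

It requires no matrix operation. For (2) with a fixed positive nugget, $m\asymp N^{2/3}$, and the coefficient of the integral becomes $(\log N)/(24\pi)$. For $q=1$ and $\theta=1/5$, the continuum limit is that of a GP whose kernel is multiplied by $\tau_*^2=0.45$.

Table 1 shows the dependence on dimension. The planar divergence is slow, so with many observations and polynomially many collocation points it is enough to divide the equation by $e^a$. This is no longer true in three dimensions.

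Table 1: Size of the divergence, least counterterm degree, and the range in which Theorem 4.3 allows the counterterm to be omitted.

| $d$ | $\kappa$ | Least degree | Calibrated without counterterm |
|---|---|---|---|
| 1 | $1$ | 0 | no upper limit on $m$ |
| 2 | $\log m$ | 2 | $\log m=o(\sqrt n)$ |
| 3 | $m^{1/3}$ | 2 | $m=o(n^{3/2})$ |
| $\ge4$ | $m^{1-2/d}$ | $2\lfloor d/2\rfloor$ | $m=o(n^{d/(2d-4)})$ |

### 5.2 Unknown Drift and Potential

The proof of (6) does not use that the drift is a gradient. Consider the planar operator $-\Delta+b\cdot\nabla+c$, with $b$ and $c\ge0$ smooth and supported in $\Omega_0$. The potential adds $2c/|\xi|^2$ to the bracket in (13) below, and the same proof gives

$$V_N=\frac{\log m}{4\pi}\int_\Omega\Big(c+\frac{|b|^2}4\Big)+O(1).$$

The determinant thus diverges for advection–diffusion and Schrödinger problems too, although their leading coefficient is known.

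## 6 Conclusion

In two or more dimensions, the joint collocation posterior for Darcy flow needs a correction in order to have a nondegenerate continuum limit. An explicit polynomial of degree $2\lfloor d/2\rfloor$ suffices, and no polynomial of lower degree does. In the plane, its divergent part is a universal multiple of the Dirichlet energy.

Our results concern the exact posterior with fixed kernel hyperparameters, Gaussian observation noise and exactly imposed boundary values. They do not cover the linearized variational approximation of [21] or neural network priors. The coefficient is smooth and locally constant near the boundary. The positive results use a bounded prior, since the counterterm can favor large gradients. Boundary counterterms and an explicit local formula for $d\ge3$ remain open.

# Technical Appendices

## A Calculations

### A.1 The Radial Law

As a function of the squared radius $t$, the $q$-exponential density is proportional to $t^{-(1-q/2)D/2}e^{-t^{q/2}/2}$. This function is completely monotone and vanishes at infinity. By Bernstein's theorem the density is a Gaussian scale mixture, so $\omega_N$ exists.

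Let $Y=\chi_D^2/D$ be independent of $\tau$. Then $\tau^2Y$ has the law of $Y^{2/q}$. Hence $\mathbb E\tau^{-2p}=M(2p/q)/M(p)$, where

$$M(p)=\mathbb EY^{-p}=(D/2)^p\,\Gamma(D/2-p)/\Gamma(D/2),\qquad p<D/2.$$

For fixed $c$ and $2x/D$ bounded away from $1$, we have $M(x+c)/M(x)\sim(1-2x/D)^{-c}$. Therefore

$$\int\tau^{-2p}d\tilde\omega_N=\frac{M((N+2p)/q)}{M(N/q)}\cdot\frac{M(N/2)}{M(N/2+p)}\to\tau_*^{-2p}.$$

The cases $p=1,2$ give the moment bound and the weak convergence.

For $x\ge2$,

$$\mathbb P(\tau>x)\,\mathbb P(Y\ge1/4)\le\mathbb P(Y^{1/q}>x/2)\le\mathbb P(Y>x/2)\le Ce^{-cx}.$$

Reweighting by the decreasing function $\tau^{-N}$ can only reduce the tail of $\tau$. This proves Proposition 2.1. □

### A.2 The Marginal Posterior

Let $E:H\to\mathbb R^N$ be evaluation at the collocation points. It is onto, so $K_a=EA_aA_a^*E^*+\delta I$ is invertible. Put

$$w_a=-\Delta u_a,\qquad P_a=A_a^*E^*K_a^{-1}EA_a,\qquad P=P_0,\qquad R_N(a)=\langle P_aw_a,w_a\rangle.$$

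Then $0\le P_a\le I$ and $A_aw_a=e^{-a}f$.

Given $(a,\tau)$, the residual vector in (2) has law $N(-EA_aw_a,\tau^2K_a)$. Its density at zero is proportional to $\tau^{-N}(\det K_a)^{-1/2}e^{-R_N(a)/2\tau^2}$.

Let $o_j\in H$ represent the functional $w\mapsto Gw(z_j)$. Conditionally on (2), the vector $u(\mathbf z)$ is normal with mean $\mathbf m_a=(\langle o_j,P_aw_a\rangle)_j$ and covariance $\tau^2S_a$, where $(S_a)_{ij}=\langle(I-P_a)o_i,o_j\rangle$. This gives (3) with

$$\mathcal L_N(a)=\int e^{-R_N(a)/2\tau^2}\,\mathcal N(\mathbf y;\mathbf m_a,I+\tau^2S_a)\,\tilde\omega_N(d\tau).\tag{7}$$

Set $M_a=P^{1/2}B_aP^{1/2}$. Since $K_a-K_0=EB_aE^*$, the nonzero eigenvalues of $K_0^{-1}K_a-I$ and $M_a$ coincide. Thus

$$V_N=\tfrac12\operatorname{tr}\log(I+M_a),\qquad V_N-T_N=\tfrac12\operatorname{tr}\ell_k(M_a).\tag{8}$$

## B Proofs

**Notations.** Unmarked norms and inner products of functions are those of $H$. We write $\|\cdot\|_t$ for the $H^t$ norm and $\mathfrak S_p$ for the Schatten classes. Constants in $\lesssim$ are uniform in large $N$ and over bounded subsets of $\mathbb X$. Primes on functions of $a$ denote derivatives. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\Omega_0$. The dual of $H$ is the space of $\mu\in H^{-\gamma}(\mathbb R^d)$ supported in $\bar\Omega$, and $\mathcal R\mu\in H$ denotes the Riesz representer of $\mu$.

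Besides elliptic regularity and Sobolev interpolation, we use four standard facts.

- **(F1)** The embedding $H^{t+p}\to H^t$, on $\Omega$ or for distributions supported in a fixed compact set, has $s_j\lesssim j^{-p/d}$.
- **(F2)** [11, §18.1] A pseudodifferential operator of order $p$ maps $H^{t+p}$ to $H^t$. Symbols multiply under composition, up to terms one order lower. If a Fourier multiplier $\mathcal K$ has symbol $\varrho$ of order $p$, then $[b,\mathcal K]$ has symbol $i\nabla b\cdot\nabla\varrho$ modulo order $p-2$. Elliptic operators are hypoelliptic.
- **(F3)** [17] We have $|\operatorname{tr}(YZ)|\le\sum s_j(Y)s_j(Z)$, and Schatten norms obey Hölder's inequality. For $p\ge2$ and orthonormal $(v_j)$, $\sum\|Yv_j\|^p\le\|Y\|_{\mathfrak S_p}^p$. If self-adjoint contractions $Z_N$ tend strongly to $I$ and $Y\in\mathfrak S_p$, then $Z_NYZ_N\to Y$ in $\mathfrak S_p$. The map $\det_p(I+\cdot)$ is continuous on $\mathfrak S_p$.
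- **(F4)** [1] Under Assumption 2, $\|v\|_0\lesssim N^{-\gamma/d}\|v\|_\gamma+N^{-1/2}|Ev|$ for $v\in H^\gamma(\Omega)$.

The bounds in (F2) involve finitely many derivatives of the symbols. We take $s$ large enough for these bounds, and for $a\mapsto u_a\in H^{\max(d,\gamma+2)}$ to have two derivatives that are bounded on bounded sets. Estimates that use (F2) are proved for smooth $a$ and extend to $\mathbb X$ by continuity.

**Lemma B.1 (Collocation error).**

*(a) Under Assumption 1, $P_a\to I$ strongly for every $a\in\mathbb X$.*

*(b) Under Assumption 2, $\|G(I-P_a)w\|_\infty\lesssim r^{\nu-2}\langle(I-P_a)w,w\rangle^{1/2}$ for $w\in H$, and $\operatorname{tr}P\lesssim m$.*

*(c) Under Assumption 2 with $d\ge2$, $\|(I-P)^{1/2}\mathcal R\mu\|\lesssim r\|\mu\|_{1-\gamma}$ for $\mu$ supported in $\Omega_0$.*

*Proof.* Let $v=(I-P_a)w$. Then $EA_av=\delta K_a^{-1}EA_aw$, which gives

$$\|v\|^2+\delta^{-1}|EA_av|^2=\langle w,v\rangle\le\|w\|^2.\tag{9}$$

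For $\delta=0$ we have $EA_av=0$, and the second term is omitted.

(a) Let $v_\infty$ be a weak limit point of $v$ as $N\to\infty$. Along the subsequence, $A_av\to A_av_\infty$ uniformly. If $|A_av_\infty|\ge c>0$ on a ball $O$, then (9) gives $N_O\lesssim\delta$, contrary to Assumption 1. Hence $v_\infty=0$, and $\|v\|^2\le\langle w,v\rangle\to0$.

(b) By (9), (F4) and the definition of $r$,

$$\|A_av\|_0\lesssim r^\gamma\langle w,v\rangle^{1/2},\qquad\|A_av\|_\gamma\lesssim\langle w,v\rangle^{1/2}.\tag{10}$$

Interpolation gives $\|A_av\|_\infty\lesssim r^{\gamma-d/2}\langle w,v\rangle^{1/2}$, and $\gamma-d/2=\nu-2$. Since $Gv=L_a^{-1}(e^aA_av)$, the maximum principle gives the first claim.

If $r=N^{-1/d}$, then $\operatorname{tr}P\le N=m$. Otherwise $\delta=Nr^{2\gamma}$. Take $a=0$ and let $w$ represent evaluation at $x_i$. Then $\langle w,v\rangle=v(x_i)\lesssim r^{\gamma-d/2}\langle w,v\rangle^{1/2}$, so $\langle w,v\rangle\lesssim r^{2\gamma-d}$. Summing over $i$ gives

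$$\delta\operatorname{tr}P=\operatorname{tr}\big(E(I-P)E^*\big)\lesssim Nr^{2\gamma-d}=\delta m.$$

(c) Here $\gamma>1$. With $a=0$ and $w=\mathcal R\mu$, interpolation in (10) gives

$$\langle w,v\rangle=\mu(\chi v)\lesssim\|\mu\|_{1-\gamma}\|v\|_{\gamma-1}\lesssim r\|\mu\|_{1-\gamma}\langle w,v\rangle^{1/2}.\qquad\square$$

*Proof of Proposition 3.1.* Formula (3) was derived in Appendix A.2. By Lemma B.1(a), $R_N(a)\to\|w_a\|^2=\|u_a\|^2_{\mathcal C}$, $\mathbf m_a\to u_a(\mathbf z)$ and $S_a\to0$. The integrand in (7) is at most $1$ and converges locally uniformly in $\tau>0$. Proposition 2.1 gives the limit. □

The next lemma shows that the boundary conditioning is negligible on $\Omega_0$, and exhibits the cancellation in $B_a$.

**Lemma B.2 (Interior structure).** *Let $b=\nabla a$, extended by zero, and define*

$$\mathcal B\mu=\sum_j[b_j,\partial_j\Delta\mathcal C]\mu-b\cdot\nabla\mathcal C\operatorname{div}(b\mu).$$

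*Then $B_a$ differs from the operator $\mathcal R\mu\mapsto(\mathcal B\mu)|_\Omega$ by an operator with $s_j\lesssim j^{-p}$ for every $p$. Moreover, for every $p$ and every $\mu\in H^{-\gamma}$ supported in $\Omega_0$,*

$$\|\mathcal R\mu-(\Delta^2\mathcal C\mu)|_\Omega\|\lesssim\|\mu\|_{-p}.\tag{11}$$

*Proof.* Let $\mathcal H=H^{\gamma+2}(\mathbb R^d)$ with the Matérn inner product. Let $\pi_0$ be the orthogonal projection onto the functions vanishing on $\partial\Omega$, which form the RKHS of $g$. Put $\pi_1=I-\pi_0$.

A function $v$ in the range of $\pi_1$ is orthogonal to $C_c^\infty(\Omega)$. Thus $\mathcal C^{-1}v=0$ in $\Omega$, and $v$ is smooth there. By the closed graph theorem, $\chi\pi_1:\mathcal H\to H^p$ is bounded for every $p$. By (F1), the singular values of $\chi\pi_1$ on $\mathcal H$ decay faster than any power.

Define $\Theta,\Theta_b:\mathcal H\to H$ by $\Theta v=-\Delta v|_\Omega$ and $\Theta_bv=-b\cdot\nabla v|_\Omega$. The definition of $H$ gives $\Theta\pi_0\Theta^*=I$, and we have $J_a\Theta\pi_0=\Theta_b\pi_0$. Hence

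$$B_a=\Theta_b\pi_0\Theta^*+\Theta\pi_0\Theta_b^*+\Theta_b\pi_0\Theta_b^*.$$

Since $\Theta_b\pi_1=\Theta_b\chi\pi_1$, replacing $\pi_0$ by $I$ changes this by an operator with rapidly decaying singular values. Substituting $\Theta^*\mathcal R\mu=-\mathcal C\Delta\mu$ and $\Theta_b^*\mathcal R\mu=\mathcal C\operatorname{div}(b\mu)$ proves the first claim.

Similarly, $\mathcal R\mu=(\Delta^2\mathcal C\mu)|_\Omega-\Theta\pi_1\Theta^*\mathcal R\mu$. For $\mu$ supported in $\Omega_0$,

$$\|\pi_1\Theta^*\mathcal R\mu\|_{\mathcal H}=\sup_{\|v\|_{\mathcal H}\le1}|\mu(\Delta(\chi\pi_1v))|\lesssim\|\mu\|_{-p}.$$

This proves (11). □

*Proof of Proposition 3.2.* The multiplier $\partial_j\Delta\mathcal C$ has order $-2\gamma-1$. By (F2), both terms of $\mathcal B$ have order $-2\gamma-2$, so $\mathcal B$ maps $H^{-\gamma}$ to $H^{\gamma+2}$. Apply (F1) and Lemma B.2. □

Since $a\mapsto B_a$ is quadratic, polarization gives the same singular value bound for $B_a'$ and $B_a''$ in unit directions. Under Assumption 2, we combine (F3) with $s_j(P)\le1$ and $\operatorname{tr}P\lesssim m$ to obtain, for $p>0$,

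$$s_j(Y)\lesssim j^{-p}\quad\Longrightarrow\quad|\operatorname{tr}(PY)|\lesssim\sum_{j\le m}j^{-p}+m^{-p}\operatorname{tr}P\lesssim\sum_{j\le m}j^{-p}.\tag{12}$$

**Lemma B.3 (Convergent part).**

*(a) The function $V_N-T_N$ and its first two derivatives are $O(1)$. Under Assumption 1, $V_N(a)-T_N(a)\to\frac12\log\det_{k+1}(I+B_a)$.*

*(b) Under Assumption 2 with $d\ge2$, the first two derivatives of $V_N$ are $O(\kappa)$. For fixed $h$, uniformly on bounded sets, $V_N''(a)[h,h]=\operatorname{tr}(PJ_hJ_h^*)+o(\kappa)$.*

*Proof.* We have $I+M_a=(I-P)+P^{1/2}A_aA_a^*P^{1/2}\ge cI$. Thus $|\ell_p(x)|\lesssim|x|^{p+1}$ on the spectrum of $M_a$, and

$$(\operatorname{tr}\ell_p(M_a))'=\operatorname{tr}\big[(-M_a)^p(I+M_a)^{-1}M_a'\big].$$

In this expression and in its derivative, each term contains at least $p+1$ factors from $M_a,M_a',M_a''$, and all factors are bounded operators. By Hölder's inequality, $\operatorname{tr}\ell_p(M_a)$ and its first two derivatives are therefore bounded by a constant times the largest $(p+1)$-th power of the $\mathfrak S_{p+1}$ norms of these factors.

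(a) Take $p=k$. Those norms are bounded by Proposition 3.2, because $2(k+1)>d$. By Lemma B.1(a), $P^{1/2}\to I$ strongly. So $M_a\to B_a$ in $\mathfrak S_{k+1}$, and (8) and (F3) give the limit.

(b) Take $p=1$ and write $V_N=\frac12\operatorname{tr}(PB_a)+\frac12\operatorname{tr}\ell_1(M_a)$. By (12), the derivatives of the first term are $O(\kappa)$. Its second derivative in direction $h$ is $\operatorname{tr}(PJ_hJ_h^*)$. For $Y=B_a,B_a',B_a''$, (12) also gives

$$\|P^{1/2}YP^{1/2}\|_{\mathfrak S_2}^2\le\operatorname{tr}(PY^2)\lesssim\sum_{j\le m}j^{-4/d}=o(\kappa).$$

This bounds the derivatives of the second term. □

**Lemma B.4 (Divergent part).** *Let $d\ge2$ and let $h\in\mathbb X$ be smooth and nonconstant. Under Assumption 1, $\operatorname{tr}[(PJ_hJ_h^*)^k]\to\infty$. Under Assumption 2, $\operatorname{tr}(PJ_hJ_h^*)\gtrsim\kappa$, with a constant depending on $h$.*

*Proof.* We complexify $H$. Enclose $\bar\Omega$ in an open cube of side $L$. For nonzero $\xi\in(2\pi/L)\mathbb Z^d$, put

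$$v_\xi=-|\xi|^{-\gamma-2}\Delta(\chi e^{i\xi\cdot x}),\qquad w_\xi=J_hv_\xi=-i|\xi|^{-\gamma-2}(\xi\cdot\nabla h)e^{i\xi\cdot x}.$$

By Parseval's identity on the cube, $(c_\xi)\mapsto\sum c_\xi v_\xi$ is bounded from $\ell^2$ to $H$. So (F3) gives, for each integer $p\ge1$,

$$\operatorname{tr}[(PJ_hJ_h^*)^p]=\|P^{1/2}J_h\|_{\mathfrak S_{2p}}^{2p}\gtrsim\sum_\xi\|P^{1/2}w_\xi\|^{2p}.$$

No directional derivative of $h$ vanishes identically. Otherwise the compactly supported field $\nabla h$ would be invariant in that direction, and hence zero. By compactness of the sphere, $\|\xi\cdot\nabla h\|_0\gtrsim|\xi|$. Therefore $\|w_\xi\|\gtrsim|\xi|^{-1}$ for large $|\xi|$. Since $2k\le d$, we have $\sum|\xi|^{-2k}=\infty$, and Fatou's lemma proves the first claim.

For the second claim, put $\mu_\xi=\lambda(\xi)|\xi|^{-4}w_\xi$, so that $\|\mu_\xi\|_{1-\gamma}\lesssim1$. The Fourier transform of $w_\xi$ decays rapidly away from $\xi$. Expanding the symbol of $\Delta^2\mathcal C$ about $\xi$ gives $\|\Delta^2\mathcal C\mu_\xi-w_\xi\|_\gamma\lesssim|\xi|^{-2}$. By (11), also $\|\mathcal R\mu_\xi-w_\xi\|\lesssim|\xi|^{-2}$. Lemma B.1(c) now yields

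$$\|P^{1/2}w_\xi\|^2=\|w_\xi\|^2-\|(I-P)^{1/2}w_\xi\|^2\ge c|\xi|^{-2}-C(r^2+|\xi|^{-4}).$$

Summing over $C'\le|\xi|\le c'/r$, with $C'$ large and $c'$ small, gives a lower bound of order $\kappa$. □

*Proof of Theorem 4.1.* (i) The density of $\Pi_N^{T_N}$ with respect to $\Pi$ is proportional to $e^{T_N-V_N}\mathcal L_N$. By Proposition 3.1 and Lemma B.3(a), this function is uniformly bounded on the support of $\Pi$. It converges pointwise to the positive unnormalized density of (5). Dominated convergence gives convergence in $L^1(\Pi)$, and the claim follows.

(ii) Write the density of $\Pi_N^{Q_N}$ with respect to $\Pi$ as

$$\rho_N=e^{p_N}\cdot e^{T_N-V_N}\mathcal L_N,\qquad p_N=Q_N-T_N+c_N,$$

where $c_N$ is a constant. The second factor converges pointwise to a finite positive limit.

The $t^2$ coefficient of $B_{a+th}$ is $J_hJ_h^*$. Hence, for large $N$, $t\mapsto p_N(a+th)$ has degree $2k$, and its leading coefficient has modulus

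$$\beta_N=\frac1{2k}\operatorname{tr}[(PJ_hJ_h^*)^k].$$

This number does not depend on $a$ or on $Q_N$, and it tends to infinity by Lemma B.4.

If $|p_N(a+th)|\le K$, then $t$ lies within $(K/\beta_N)^{1/(2k)}$ of one of the $2k$ complex roots. The set of such $t$ has Lebesgue measure at most $4k(K/\beta_N)^{1/(2k)}\to0$. Absolute continuity on lines and dominated convergence give $\Pi(|p_N|\le K)\to0$ for every $K$. Thus $|\log\rho_N|\to\infty$ in $\Pi$-probability.

Markov's inequality gives $\Pi(\rho_N>K)\le1/K$, so in fact $\rho_N\to0$ in $\Pi$-probability. By dominated convergence,

$$1-\|\Pi_N^{Q_N}-\Pi'\|_{\rm TV}=\int\min\Big(\rho_N,\frac{d\Pi'}{d\Pi}\Big)d\Pi\to0.\qquad\square$$

*Proof of Theorem 4.2.* Here $k=1$, $m=r^{-2}$ and $T_N=\frac12\operatorname{tr}(PB_a)$. By Lemma B.3(a), it suffices for (6) to compute this trace up to $O(1)$.

*Step 1: reduction to a symbol.* Let $\psi$ be smooth, zero near the origin, and equal to $1$ for $|\xi|\ge1$. Divide the leading symbol of $\mathcal B$ by $|\xi|^4/\lambda(\xi)$, the symbol of $\Delta^2\mathcal C$, and multiply by $\psi$. By (F2) the result is

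$$\mathfrak z(x,\xi)=\psi(\xi)\Big[\frac{(b(x)\cdot\xi)^2}{|\xi|^4}+\sum_{j,l}t_{jl}(\xi)\,\partial_lb_j(x)\Big],\tag{13}$$

where the $t_{jl}$ have order $-2$ and do not depend on $x$. All dependence on the kernel is in the $t_{jl}$.

Let $Z=\operatorname{Op}(\mathfrak z)\chi$, in the left quantization. It has order $-2$, and its range is supported in $\Omega_0$. The operator $\mathcal B-\Delta^2\mathcal CZ$ has order $-2\gamma-3$, so it maps $H^{-\gamma}$ to $H^{\gamma+3}$. In the plane, the embedding $H^{\gamma+3}(\Omega)\to H^\gamma(\Omega)$ is trace class. By (11) and (F1), the map $\mu\mapsto\mathcal RZ\mu-(\Delta^2\mathcal CZ\mu)|_\Omega$ is also trace class. With Lemma B.2, we obtain

$$\operatorname{tr}(PB_a)=\operatorname{tr}(P\mathcal RZ\mathcal R^{-1})+O(1).$$

Choose $\sigma\in C_c^\infty(\mathbb R^2)$ equal to $1$ on the unit ball, and let $\sigma_r$ be the multiplier $\sigma(r\xi)$. Split $Z=Z_{\rm lo}+Z_{\rm hi}$, where $Z_{\rm lo}=\operatorname{Op}(\mathfrak z)\sigma_r\chi$.

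*Step 2: high frequencies.* The norm of $I-\sigma_r:H^{-\gamma}\to H^{-\gamma-2}$ is $O(r^2)$. So $Z_{\rm hi}$ has norm $O(r^2)$ on $H^{-\gamma}$, and

$$|\operatorname{tr}(P\mathcal RZ_{\rm hi}\mathcal R^{-1})|\lesssim r^2\operatorname{tr}P\lesssim1.$$

*Step 3: low frequencies.* The operator $Z_{\rm lo}$ maps $H^{-\gamma}$ to $H^{2-\gamma}$ with norm $O(1)$, and to $H^{4-\gamma}$ with norm $O(r^{-2})$. By (F1), its singular values as a map into $H^{1-\gamma}$ are $\lesssim\min(j^{-1/2},r^{-2}j^{-3/2})$. Their sum is $O(1/r)$. Lemma B.1(c) therefore gives

$$|\operatorname{tr}((I-P)\mathcal RZ_{\rm lo}\mathcal R^{-1})|\lesssim r\cdot r^{-1}=1.$$

Consequently $\operatorname{tr}(PB_a)=\operatorname{tr}Z_{\rm lo}+O(1)$. The collocation points now enter only through $r$.

*Step 4: the constant.* The kernel of $Z_{\rm lo}$ belongs to $C_c^\infty(\Omega\times\Omega)$, so the trace is its integral over the diagonal:

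$$\operatorname{tr}Z_{\rm lo}=\frac1{(2\pi)^2}\iint\mathfrak z(x,\xi)\,\sigma(r\xi)\,dx\,d\xi.$$

The terms with $t_{jl}$ vanish, because $\int\partial_lb_j\,dx=0$. In polar coordinates, the remaining term is

$$\frac{\pi\log(1/r)}{(2\pi)^2}\int|b|^2+O(1)=\frac{\log m}{8\pi}\int|\nabla a|^2+O(1).$$

Halving this proves (6).

*Step 5: the posteriors.* In (i), the set $\{\int|\nabla a|^2<\epsilon/2\}$ has positive prior mass. The integral of $\mathcal L_N$ over it therefore has a positive limit. By (3) and (6), $\Pi_N(\int|\nabla a|^2>\epsilon)\lesssim m^{-\epsilon/(32\pi)}$.

In (ii), the polynomials $T_N^{\rm loc}-T_N$ have degree at most two and are uniformly bounded on bounded sets. Hence so are their derivatives. Since $\mathbb X$ is separable, any subsequence has a further subsequence along which they converge pointwise to a continuous polynomial $Q$ of degree at most two. We conclude as in Theorem 4.1(i). □

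It remains to treat growing $n$. Let $\mathcal A$ be the support of the prior in Assumption 3, and put $v_a=u_a-u^\dagger$.

**Lemma B.5 (Stability).** *The map $\mathcal I$ is injective on $\mathbb X$, and $\|a-a^\dagger\|_{\mathbb X}\lesssim\|v_a\|_0^{3/4}$ for $a\in\mathcal A$.*

*Proof.* The outward normal derivative $\partial_{\rm n}u^\dagger$ is nonpositive. For $\eta\in C^1(\bar\Omega)$, integration by parts gives

$$\int_\Omega\eta\operatorname{div}(\eta e^{a^\dagger}\nabla u^\dagger)=\frac12\int_{\partial\Omega}\eta^2e^{a^\dagger}\partial_{\rm n}u^\dagger-\frac12\int_\Omega f\eta^2\le-\frac12\int_\Omega f\eta^2.$$

Thus $\|\eta\|_0\lesssim\|\operatorname{div}(\eta e^{a^\dagger}\nabla u^\dagger)\|_0$, which proves injectivity.

For $\eta=e^{a-a^\dagger}-1$, the divergence equals $L_av_a$. Hence $\|a-a^\dagger\|_0\lesssim\|v_a\|_2$. Both $a-a^\dagger$ and $v_a$ are bounded in $H^{s'}$, and $H^{s+d}$ embeds in $C^s$. Two interpolations give the exponent $(1-2/s')(1-(s+d)/s')\ge3/4$. □

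*Proof of Theorem 4.3.* Define the random functionals

$$\mathbb W(v)=n^{-1/2}\sum_j\varepsilon_jv(z_j),\qquad\mathbb G(v)=n^{-1/2}\sum_j\Big(v(z_j)-\int v\Big).$$

Point evaluations are uniformly bounded on $H^d(\Omega)$, so the dual norms of $\mathbb W$ and $\mathbb G$ have bounded second moments. We work on the event that both norms are at most $K$ and $|\mathbf y|^2\le Kn$. Its probability is arbitrarily close to one for large $K$. Constants may depend on $K$, and all $o(\cdot)$ terms below are uniform on this event.

*Step 1: removing the solver error.* Put $\varrho=r^{\nu-2}$. Lemma B.1(b), with $w=w_a$ and with $w=o_j$, gives $|\mathbf m_a-u_a(\mathbf z)|\lesssim\sqrt n\varrho$ and $\operatorname{tr}S_a\lesssim n\varrho^2$. Therefore

$$\Big|\log\frac{\mathcal N(\mathbf y;\mathbf m_a,I+\tau^2S_a)}{\mathcal N(\mathbf y;u_a(\mathbf z),I)}\Big|\lesssim n\varrho+\tau^2n^2\varrho^2.$$

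This is $o(1)$ for $\tau\le n\log n$. For every $\tau$ the ratio is at most $e^{Cn}$, while $\tilde\omega_N(\tau>n\log n)\lesssim e^{-cn\log n}$.

Let $F_N(a)=\int e^{-R_N(a)/2\tau^2}d\tilde\omega_N$. By Jensen's inequality, $F_N\gtrsim1$. So, uniformly on $\mathcal A$,

$$\mathcal L_N(a)=(1+o(1))\,F_N(a)\,\mathcal N(\mathbf y;u_a(\mathbf z),I).$$

With $Y=A_a^{-1}J_h$, we have $P_a'[h]=Y^*P_a+P_aY-P_a(Y+Y^*)P_a$. Hence $R_N'$ is bounded. By Proposition 2.1, so is $(\log F_N)'$.

Up to a factor $1+o(1)$, each posterior under consideration is thus proportional to $e^{l(a)-U(a)}\Pi(da)$, where

$$l(a)=\sqrt n\,\mathbb W(v_a)-\frac n2\|v_a\|_0^2-\frac{\sqrt n}2\mathbb G(v_a^2).$$

There are two cases.

- For $\Pi^{\rm ex}$ and the corrected posteriors, $U'=O(1)$ by Lemma B.3(a) and Step 5 of the previous proof. We set $\Lambda=\sqrt n$ and $\beta=0$.
- For $\Pi_N$, we have $U=V_N-\log F_N$. We set $\Lambda=\sqrt n+\kappa$ and $\beta=V_N'(a^\dagger)[h]$.

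In both cases, using Lemma B.3(b) in the second, $\Lambda=o(n)$, $U'=O(\Lambda)$, and

$$U'(a)[h]=\beta+O(1+\Lambda\|a-a^\dagger\|_{\mathbb X}).\tag{14}$$

*Step 2: contraction.* Since $H^d$ is an algebra, Lemma B.5 gives

$$\Big|l(a)-U(a)+U(a^\dagger)+\frac n2\|v_a\|_0^2\Big|\lesssim\Lambda\|a-a^\dagger\|_{\mathbb X}\lesssim\Lambda\|v_a\|_0^{3/4}.$$

Let $\epsilon=(\Lambda/n)^{4/5}$. Then $\Lambda\epsilon^{3/4}=n\epsilon^2\ge\epsilon^{-1/2}\to\infty$. Restricting the first $O(\epsilon^{-1/3})$ coefficients to intervals of length $c\epsilon$ shows that

$$\Pi(\|a-a^\dagger\|_{\mathbb X}\le\epsilon)\ge e^{-C\epsilon^{-1/2}}\ge e^{-Cn\epsilon^2}.$$

On this ball, $l-U+U(a^\dagger)\ge-Cn\epsilon^2$. On $\{\|v_a\|_0>M\epsilon\}$, with $M$ large, the same quantity is at most $-M^2n\epsilon^2/4$. By Lemma B.5, the posterior therefore concentrates on the $\mathbb X$-ball about $a^\dagger$ of radius $\eta_n=C(\Lambda/n)^{3/5}$.

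For the corrected posteriors, $U$ varies by $o(1)$ on this ball, and $\Pi^{\rm ex}$ concentrates there too. This proves the total variation claim in (i).

*Step 3: Gaussian approximation.* For $\|a-a^\dagger\|_{\mathbb X}\le3\eta_n$, differentiation gives

$$l'(a)[h]=\sqrt n\,\mathbb W(u_a'[h])-n\langle v_a,u_a'[h]\rangle_{L^2}-\sqrt n\,\mathbb G(v_au_a'[h]).$$

We have $u_a'[h]=\phi+O(\eta_n)$ and $v_a=\mathcal I(a-a^\dagger)+O(\eta_n^2)$ in $H^d$. Hence

$$l'(a)[h]=-n(\Psi(a)-\hat\Psi)+O(\sqrt n\,\eta_n+n\eta_n^2),$$

and the remainder is $o(\Lambda)$. Define

$$\Xi(a)=\frac{n(\Psi(a)-\hat\Psi)+\beta}\Lambda,\qquad\varsigma_n^2=\frac{n\|\phi\|_0^2}{\Lambda^2}.$$

By (14), $(l-U)'(a)[h]=-\Lambda\Xi(a)+o(\Lambda)$. Also $\Xi(a-th/\Lambda)=\Xi(a)-t\varsigma_n^2$.

Let $\mathcal A_n=\{a\in\mathcal A:\|a-a^\dagger\|_{\mathbb X}\le2\eta_n\}$, and note that $1/\Lambda=o(\eta_n)$. For fixed $t\in\mathbb R$, integrating along $h$ gives, uniformly on $\mathcal A_n$,

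$$(l-U)(a-th/\Lambda)-(l-U)(a)=t\,\Xi(a)-t^2\varsigma_n^2/2+o(1).$$

The shift changes finitely many coefficients of $a$. By orthogonality, these stay in the interior of $[-1,1]$ near $a^\dagger$, so the prior density changes by a factor $1+o(1)$. The shifted set contains the part of $\mathcal A$ within $\eta_n$ of $a^\dagger$, and so has posterior mass $1-o(1)$. A change of variables now gives

$$\mathbb E\big[e^{t\Xi}\,\big|\,\text{data},\,\mathcal A_n\big]=e^{t^2\varsigma_n^2/2}(1+o(1)).$$

The sequence $\varsigma_n$ is bounded. Applying the continuity theorem for moment generating functions along subsequences, we conclude that the bounded Lipschitz distance between the posterior law of $\Xi$ and $N(0,\varsigma_n^2)$ tends to zero in probability.

*Step 4: conclusions.* For the corrected posteriors, $\Xi=\sqrt n(\Psi-\hat\Psi)$, which completes (i).

For $\Pi_N$ with $\kappa=O(\sqrt n)$, the posterior law of $\sqrt n(\Psi-\hat\Psi)$ is asymptotically $N(-\beta/\sqrt n,\|\phi\|_0^2)$. Since $\beta=O(\kappa)$, calibration holds when $\kappa=o(\sqrt n)$. In the plane, $(V_N-T_N^{\rm loc})'$ is bounded, so

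$$\beta=\frac{\log m}{8\pi}\int\nabla a^\dagger\cdot\nabla h+O(1).$$

This gives the stated shifted limit.

Conversely, suppose that $\Pi_N$ is calibrated at $(a^\dagger,h)$. Then both $\Xi$ and $\Xi-\beta/\Lambda$ are asymptotically $N(0,\varsigma_n^2)$, which forces $V_N'(a^\dagger)[h]=o(\Lambda)$. Take $h$ nonconstant, and $t>0$ so small that $a^\dagger+th$ is also an admissible truth. If calibration holds at both truths, Lemmas B.3(b) and B.4 give

$$\kappa\lesssim V_N'(a^\dagger+th)[h]-V_N'(a^\dagger)[h]=o(\sqrt n+\kappa).$$

Hence $\kappa=o(\sqrt n)$. □
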